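\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathrm P}
\renewcommand{\d}{\mathrm d}
\renewcommand{\hat}{\widehat}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\HW}{\mathrm{HW}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{cond}{Condition}

\begin{document}

\title{\Large\bf Universal Critical Values for Confidence Bands\\ in Multiplicative Hazards Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Confidence bands in the Cox model are calibrated by resampling, because the limit process of the Breslow estimator depends on the whole design. We ask how large the resulting critical value can be. For time-fixed covariates and independent right-censoring, we prove sharp lower bounds on the correlations of this process that hold for every number and distribution of covariates. They yield explicit, asymptotically valid bands without resampling. At the 95\% level, our equal precision critical value is about $0.04$ above the usual one-sample value, and the Hall--Wellner constant $1.49$ is valid in every such model. For a categorical covariate, the one-sample values themselves are conservative. With left-truncation or time-dependent covariates there is no dimension-free bound, and we determine the worst case exactly.
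\end{abstract}

\section{Introduction}

Resampling is the standard way to attach a time-simultaneous confidence band to a survival curve predicted by a regression model. It is not needed in a single sample. There, the Nelson--Aalen estimator is asymptotically a time-changed Brownian motion, and the critical values of \citet{hall80} and \citet{nair84} can be read from tables \citep{bie87}. In the model of \citet{cox72}, with intensities
\begin{equation}\label{eq:cox}
 \lambda_i(t)=Y_i(t)\lambda_0(t)\exp(X_i(t)'\beta_0),
\end{equation}
the estimation of $\beta_0\in\R^p$ destroys the independence of the increments. \citet{burr93} and \citet{lin94} therefore obtained critical values by simulation. \citet{dobler18} developed a family of wild bootstrap methods for this purpose, allowing for time-dependent covariates and left-truncation, and \citet{dietrich23} extended the theory to general counting process statistics. Generic analytic calibrations are no substitute. The Kac--Rice bands of \citet{liebl23} require smooth paths, and \citet{bastian26} shows that their discrete analogue loses the $n^{-1/2}$ width for paths as rough as Brownian motion.

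The consistency theorem of \citet{dobler18} identifies the limit of the wild bootstrap critical value as a quantile of the supremum of a Gaussian process. It leaves open which values this quantile can take as the covariates, their effects and the censoring vary. We know of no work on this question, and of no bound that is free of the dimension $p$.

\medskip
\noindent{\bf When is resampling needed?}
The answer depends on whether the risk sets are nested. Suppose that the covariates are fixed in time and that individuals can only leave the risk set. Let $\omega^2$ be the asymptotic variance function that the Breslow estimator would have if $\beta_0$ were known, and put $L=\log\{\omega^2(t_2)/\omega^2(t_1)\}$. We show that the equal precision band on $[t_1,t_2]$ and the Hall--Wellner band, each with critical value $c$, have limiting error probabilities of at most
\[
 Lc\varphi(c)+2(1+\lceil L/4\rceil)\bar\Phi(c)
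 \qquad\text{and}\qquad
 4e^{-2c^2}+e^{-8c^2/3},
\]
respectively. Here $\varphi$ and $\bar\Phi$ are the standard normal density and tail function. The bounds hold for all $p$, all covariate effects, covariate-dependent censoring, and any covariate value at which the curve is predicted. Both leading terms are best possible. The first equals the one-sample leading term, and the second is exactly twice Kolmogorov's.

For a categorical covariate with any number of levels, we obtain an exact comparison with the one-sample problem, at every confidence level and for every shape of band. In contrast, either left-truncation or time-dependent covariates can make the equal precision critical value as large as Scheff\'e's bound, which grows like $\sqrt p$.

The new ingredient is a deterministic inequality for the usual covariance estimator, valid for every data set with nested risk sets. It follows by writing the joint information in the coordinates of the \emph{logarithm} of the cumulative hazard. The change of coordinates uses the classical updating formula for sums of squares; related isometries appear in \citet{ritov88} and \citet{efron90}. To pass from correlations to coverage, we use the comparison theorems of \citet{slepian62} and \citet{royen15} and a first-passage computation in the manner of \citet{slepian61} and \citet{durbin85}.

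Section~\ref{sec:model} recalls the limit theory and lists the conditions. Section~\ref{sec:main} contains the theorems and an extension to multi-state models. Section~\ref{sec:num} gives numerical critical values, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the Appendix.

\section{Large sample properties in the Cox model}\label{sec:model}

Let $N_1,\dots,N_n$ be counting processes on $[0,\tau]$ with intensities \eqref{eq:cox}. The at-risk indicators $Y_i$ and the covariates $X_i$ are predictable, the covariates are uniformly bounded, and $\Lambda_0(t)=\int_0^t\lambda_0(u)\,\d u$ is finite at $\tau$. With $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx'$, put
\[
 S_k(t,\beta)=\frac1n\sum_{i=1}^nY_i(t)X_i(t)^{\otimes k}\exp(X_i(t)'\beta),\qquad k=0,1,2.
\]
We use the standard regularity assumptions of \citet[Condition VII.2.1]{abgk93}.

\begin{cond}\label{c:reg}
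For a neighbourhood $\mathcal B$ of $\beta_0$, the following hold.
\begin{itemize}
\item[(a)] Each $S_k$ converges in probability, uniformly on $[0,\tau]\times\mathcal B$, to a bounded function $s_k$ that is continuous in $\beta$ uniformly in $t$.
\item[(b)] The functions $s_1$ and $s_2$ are the gradient and the Hessian of $s_0$ in $\beta$.
\item[(c)] At $\beta=\beta_0$, the function $s_0$ is bounded away from zero and $\Sigma=\int_0^\tau(s_2-s_1^{\otimes2}/s_0)\,\d\Lambda_0$ is positive definite.
\end{itemize}
\end{cond}

From now on, $s_k$ is evaluated at $\beta_0$ and $S_k$ at the partial likelihood estimator $\hat\beta$. The Breslow estimator is $\hat\Lambda_0(t)=\sum_i\int_0^t(nS_0)^{-1}\d N_i$. Define
\[
 \omega^2(t)=\int_0^t\frac{\d\Lambda_0}{s_0},\qquad
 H(t)=\int_0^t\frac{s_1}{s_0}\,\d\Lambda_0,\qquad h(t)=\Sigma^{-1/2}H(t).
\]
By \citet[Section VII.2.2]{abgk93}, $\sqrt n(\hat\Lambda_0-\Lambda_0)$ converges weakly in $D[0,\tau]$ to
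\begin{equation}\label{eq:Z}
 Z(t)=W(\omega^2(t))-h(t)'\xi,
\end{equation}
where $W$ is a standard Brownian motion and $\xi$ is an independent standard normal vector in $\R^p$. We write $\sigma^2(t)=\omega^2(t)+|h(t)|^2$ for the variance of $Z(t)$ and $r(s,t)$ for the correlation function.

Replacing $(s_k,\Lambda_0)$ by $(S_k,\hat\Lambda_0)$ gives the usual estimators $\hat\Sigma$, $\hat\omega^2$, $\hat H$ and $\hat\sigma^2$, which are uniformly consistent by the same reference. Given the data, let $\hat Z$ be the Gaussian process \eqref{eq:Z} built from these estimators, and let $\hat r$ be its correlation function.

Our main structural assumption is the following.

\begin{cond}[Nested risk sets]\label{c:nest}
Each $X_i$ is constant in time, and each $Y_i$ is nonincreasing.
\end{cond}

This is the ordinary setting of right-censored survival data with baseline covariates. The censoring may depend on the covariates.

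Fix $I=[t_1,t_2]\subset[0,\tau]$ with $0<\Lambda_0(t_1)<\Lambda_0(t_2)$. The equal precision and Hall--Wellner bands are calibrated by the quantiles of
\[
 M_\EP=\sup_{t\in I}\frac{|Z(t)|}{\sigma(t)}
 \qquad\text{and}\qquad
 M_\HW=\sup_{t\le\tau}\frac{|Z(t)|}{1+\sigma^2(t)}.
\]
We measure the length of $I$ in two ways,
\[
 L=\int_I\frac{\d\omega^2}{\omega^2}=\log\frac{\omega^2(t_2)}{\omega^2(t_1)},
 \qquad
 L^\circ=\int_I\frac{\d\omega^2}{\sigma^2}\le L.
\]
Consistent estimators are $\hat L=\log\{\hat\omega^2(t_2)/\hat\omega^2(t_1)\}$ and $\hat L^\circ=\int_I\d\hat\omega^2/\hat\sigma^2$. Let $U(u)=e^{-u/2}W(e^u)$ be the stationary Ornstein--Uhlenbeck process. Nair's one-sample critical value $c_{\mathrm N}(L,\alpha)$ is the $(1-\alpha)$-quantile of $\sup_{[0,L]}|U|$.

It suffices to treat the baseline hazard. The cumulative hazard at a covariate value $x$ becomes the baseline when $X_i$ is replaced by $X_i-x$. This preserves Conditions~\ref{c:reg} and~\ref{c:nest} and multiplies $\omega^2$ and $\hat\omega^2$ by constants. In particular, $L$ and $\hat L$ do not depend on $x$.

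\section{Universal bounds and main theorems}\label{sec:main}

\subsection{Correlation inequalities for the Breslow estimator}

The process $Z/\Lambda_0$ is the limit of $\sqrt n(\log\hat\Lambda_0-\log\Lambda_0)$. Estimating $\beta_0$ can inflate its variance by an arbitrary factor. The variances of its increments, however, have a bound in which neither $H$ nor $\Sigma$ appears.

\begin{lemma}\label{l:key}
For every data set that satisfies Condition~\ref{c:nest} and has an invertible $\hat\Sigma$, and for all $s\le t$ with $\hat\Lambda_0(s)>0$,
\[
 \Var\bigg(\frac{\hat Z(t)}{\hat\Lambda_0(t)}-\frac{\hat Z(s)}{\hat\Lambda_0(s)}\,\bigg|\,\text{data}\bigg)
 \le\frac{\hat\omega^2(t)-\hat\omega^2(s)}{\hat\Lambda_0(s)\hat\Lambda_0(t)}.
\]
\end{lemma}

\begin{thm}\label{t:corr}
Under Conditions~\ref{c:reg} and~\ref{c:nest}, for all $s\le t$ with $\Lambda_0(s)>0$,
\begin{align}
 1-r(s,t)&\le2\,\frac{\omega(t)-\omega(s)}{\omega(t)+\omega(s)},\label{eq:A}\\
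 1-r(s,t)&\le2\Big(1-\frac{\sigma(s)}{\sigma(t)}\Big).\label{eq:B}
\end{align}
In particular, $\sigma$ is nondecreasing. The same inequalities hold for $\hat r,\hat\omega,\hat\sigma$ under the assumptions of Lemma~\ref{l:key}.
\end{thm}

For comparison, in one sample $r(s,t)=\omega(s)/\omega(t)=\sigma(s)/\sigma(t)$.

\subsection{Confidence bands for the cumulative hazard}

\begin{thm}\label{t:bands}
Under Conditions~\ref{c:reg} and~\ref{c:nest}, for all $c>0$,
\begin{align}
 \P(M_\EP>c)&\le\Psi_\EP(L,c):=Lc\varphi(c)+2(1+\lceil L/4\rceil)\bar\Phi(c),\label{eq:EP}\\
 \P(M_\HW>c)&\le\Psi_\HW(c):=4e^{-2c^2}+e^{-8c^2/3}.\label{eq:HW}
\end{align}
\end{thm}

For $0<\alpha\le1/2$, let $c_\EP(L,\alpha)$ and $c_\HW(\alpha)$ be the unique values of $c$ at which these bounds equal $\alpha$.

\begin{cor}\label{cor}
Under Conditions~\ref{c:reg} and~\ref{c:nest}, each of the bands
\[
 \hat\Lambda_0(t)\pm c_\EP(\hat L,\alpha)\frac{\hat\sigma(t)}{\sqrt n}\quad(t\in I),
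 \qquad
 \hat\Lambda_0(t)\pm c_\HW(\alpha)\frac{1+\hat\sigma^2(t)}{\sqrt n}\quad(t\le\tau)
\]
has asymptotic coverage at least $1-\alpha$. The $(1-\alpha)$-quantile from any bootstrap that consistently estimates the law of $M_\EP$ or $M_\HW$ is at most $c_\EP(L,\alpha)+o_p(1)$ or $c_\HW(\alpha)+o_p(1)$, respectively.
\end{cor}

By the delta method, the same critical values apply to log-transformed bands on $I$. Since $\hat L$ does not depend on $x$, one critical value serves for each curve predicted from a fitted model.

\subsection{Categorical covariates}

A stronger comparison holds under a sign condition.

\begin{cond}\label{c:cat}
The entries of $X_i(t)$ are nonnegative, and at most one of them is nonzero.
\end{cond}

This covers a nonnegative scalar covariate. It also covers a factor with any number of levels, where the level of interest is coded as the reference.

\begin{thm}\label{t:cat}
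Assume Conditions~\ref{c:reg} and~\ref{c:cat}. Let either
\begin{itemize}
\item[(a)] $\ell(t)=\log\sigma^2(t)$, or
\item[(b)] $\ell(t)=\int_{t_1}^t\d\omega^2/\sigma^2$, in which case Condition~\ref{c:nest} is assumed as well.
\end{itemize}
Then $r(s,t)\ge e^{-|\ell(t)-\ell(s)|/2}$ on $I\times I$, and for every continuous $\gamma:I\to(0,\infty)$,
\begin{equation}\label{eq:cat}
 \P\big(|Z(t)|\le\gamma(t)\sigma(t)\text{ for all }t\in I\big)
 \ge\P\big(|U(\ell(t))|\le\gamma(t)\text{ for all }t\in I\big).
\end{equation}
\end{thm}

In case (a), the right-hand side is the one-sample coverage formula with $\sigma^2$ as the variance function. The classical bands, computed with the Cox standard errors, are therefore conservative in the limit. This remains true under left-truncation and when individuals change their level over time.

Case (b) gives the equal precision critical value $c_{\mathrm N}(L^\circ,\alpha)$, which adapts to the design. Since $c_{\mathrm N}$ is continuous in its first argument, $L^\circ$ may be replaced by $\hat L^\circ$. Part (a) of the next theorem shows that no length below $L^\circ$ works at all levels.

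\subsection{Sharpness and more general models}

\begin{thm}\label{t:sharp}
\begin{itemize}
\item[(a)] Under Condition~\ref{c:reg}, $\P(M_\EP>c)\sim L^\circ c\varphi(c)$ as $c\to\infty$. For all $L$ and $p$, there is a model satisfying Conditions~\ref{c:reg} and~\ref{c:nest} in which the ratio of the two sides of \eqref{eq:EP} tends to one.
\item[(b)] Among models with $p=1$ that satisfy Conditions~\ref{c:reg} and~\ref{c:nest}, equality is approached in \eqref{eq:A} for every value of $\omega(t)/\omega(s)>1$, and in \eqref{eq:B} for every value of $\sigma(t)/\sigma(s)>1$. For each $\varepsilon>0$, one such model has
\[
 \lim_{c\to\infty}e^{2c^2}\P(M_\HW>c)>4-\varepsilon.
\]
\end{itemize}
\end{thm}

Thus Kolmogorov's critical value is not valid in all Cox models: at small levels, its error probability can be almost twice the nominal one. Without Condition~\ref{c:nest}, the loss for equal precision bands is unbounded in $p$.

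\begin{thm}\label{t:worst}
Fix $p\ge1$ and $L,c>0$. Over all models with $p$ covariates that satisfy Condition~\ref{c:reg}, and all intervals with the given value of $L$,
\[
 \sup\P(M_\EP>c)=\P\Big(\sup_{[0,L]}U^2+\chi_p^2>c^2\Big),
\]
where $\chi_p^2$ is chi-squared with $p$ degrees of freedom and independent of $U$. The supremum is unchanged if one allows only left-truncated and right-censored data with time-fixed covariates. It is also unchanged if one allows only untruncated data with time-dependent covariates.
\end{thm}

In particular, neither half of Condition~\ref{c:nest} can be dropped from Theorem~\ref{t:bands}.

Condition~\ref{c:nest} is needed only for the transition of interest. Consider a multi-state Cox model with a separate baseline hazard for each transition and a common parameter $\beta_0$. The limit for one transition is again \eqref{eq:Z}, with $\Sigma$ summed over all transitions \citep[Theorem VII.2.3]{abgk93}. The other transitions add a nonnegative quadratic form in $b$ to \eqref{eq:Q1} and \eqref{eq:Q2} below, and the proof of Lemma~\ref{l:key} is otherwise unchanged. Theorems~\ref{t:corr} and~\ref{t:bands} and Corollary~\ref{cor} therefore hold for every transition that satisfies Condition~\ref{c:nest}. With baseline covariates and no delayed entry, this includes strata, competing risks, and all exits from an initial state that cannot be re-entered.

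\section{Numerical comparison}\label{sec:num}

Nair's critical value is commonly computed from the approximation of \citet{miller82},
\[
 \P\Big(\sup_{[0,L]}|U|>c\Big)\approx\varphi(c)\{L(c-1/c)+4/c\}.
\]
Table~\ref{tab} compares the result with our universal value. Models with $H=0$ have exactly the one-sample limit, so no universal critical value can be smaller than $c_{\mathrm N}(L,\alpha)$. Up to the accuracy of this approximation, the two rows therefore enclose the worst case over all Cox models with nested risk sets. They differ by less than $1.5\%$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|cccc|}
\hline
$L$ & 2 & 4 & 6 & 8\\ \hline
one sample (Miller--Siegmund approximation) & 2.80 & 3.02 & 3.16 & 3.25\\
$c_\EP(L,0.05)$, rounded up & 2.84 & 3.06 & 3.20 & 3.29\\ \hline
\end{tabular}
\caption{Critical values of 95\% equal precision bands.}
\label{tab}
\end{table}

For Hall--Wellner bands, $\Psi_\HW(1.49)<0.05$. At Kolmogorov's 95\% value we have $\Psi_\HW(1.358)<0.108$. The unadjusted one-sample band thus always retains more than 89\% asymptotic coverage under Conditions~\ref{c:reg} and~\ref{c:nest}.

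\section{Discussion and further research}\label{sec:disc}

For right-censored data with baseline covariates, a valid band can be computed from the standard errors and the single number $\hat L$. Resampling can still shorten it. By Theorem~\ref{t:sharp}(a), the ratio of the actual to the nominal limiting error of our equal precision band tends to $L^\circ/L$ as $\alpha\to0$. This ratio is an average of $\omega^2/\sigma^2$, so the band is markedly conservative when most of the variance comes from $\hat\beta$. For general covariates that vary in time or are observed under left-truncation, Theorem~\ref{t:worst} shows that a calibration based on $L$ and $p$ alone cannot improve on Scheff\'e's.

Lemma~\ref{l:key} and the empirical form of Theorem~\ref{t:corr} hold for all $n$ and $p$ for which $\hat\Sigma$ is invertible. The coverage statements are asymptotic for each fixed model, and we make no claim about coverage in small samples. The exact worst case under Condition~\ref{c:nest} at a fixed level, within the gap shown in Table~\ref{tab}, remains open.

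\appendix
\section*{Appendix}
\section{Proofs}

We use four known results on centred Gaussian vectors and on continuous centred Gaussian processes on compact intervals.

\begin{itemize}
\item[(G1)] \citep{slepian62} If $G$ and $\tilde G$ have equal variances and the covariances of $G$ are at least those of $\tilde G$, then $\P(\sup(G-\gamma)>0)\le\P(\sup(\tilde G-\gamma)>0)$ for every continuous $\gamma$.
\item[(G2)] \citep[Theorem 4]{royen15} Let $R$ and $R_0$ be nonsingular correlation matrices with $R\ge R_0>0$ entrywise, and let $R_0^{-1}$ have nonpositive off-diagonal entries. Then every rectangle $\prod_j[-\gamma_j,\gamma_j]$ has at least as much probability under $N(0,R)$ as under $N(0,R_0)$.
\item[(G3)] (\citealp{berman74}; \citealp[Theorem 7.1]{piterbarg96}) Let $G$ have unit variance on $[0,T]$. Suppose its correlation is below one off the diagonal and equals $1-(\frac12+o(1))|u-v|$ uniformly as $|u-v|\to0$. Then $\P(\sup G>y)\sim\frac12Ty\varphi(y)$ as $y\to\infty$.
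\item[(G4)] \citep[Theorem D.3]{piterbarg96} Suppose $\Var(G_t-G_s)\le K|t-s|$, and the standard deviation of $G$ has its unique maximum at an interior point $t_0$. Suppose that, as $s,t\to t_0$, the standard deviation is $1-(A+o(1))(t-t_0)^2$ and the correlation is $1-(B+o(1))|t-s|$, with $A,B>0$. Then $\P(\sup G>y)\sim B(2A)^{-1/2}e^{-y^2/2}$.
\end{itemize}
If $\max_{s,t}\Var(G_s-G_t)<4$ in (G3) or (G4), then $\P(\sup|G|>y)\sim2\P(\sup G>y)$. Indeed, crossing both $y$ and $-y$ implies $\sup_{s,t}(G_s-G_t)>2y$. By Gaussian concentration, this has probability $O(e^{-(1+\varepsilon)y^2/2})$ for some $\varepsilon>0$.

We next record some consequences of \eqref{eq:Z} that do not need Condition~\ref{c:nest}. For $s\le t$ with $\Lambda_0(s)>0$, write $\sigma_s=\sigma(s)$ and so on, $r=r(s,t)$ and $\Delta=\omega_t^2-\omega_s^2$. The increment $W(\omega_t^2)-W(\omega_s^2)$ is independent of $(W(\omega_s^2),\xi)$, so
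\begin{equation}\label{eq:f1}
 \sigma_t^2(1-r^2)=\min_{a\in\R}\Var(Z_t-aZ_s)\ge\Delta.
\end{equation}
The Cauchy--Schwarz inequality gives $\sigma_s\sigma_t\ge\omega_s\omega_t+|h_s||h_t|$, and hence
\begin{equation}\label{eq:f2}
 \sigma_s\sigma_t(1+r)=\sigma_s\sigma_t+\omega_s^2+h_s'h_t\ge\omega_s(\omega_s+\omega_t).
\end{equation}
Since $\d H=s_1\,\d\omega^2$, the curve $h$ is a Lipschitz function of $\omega^2$. Thus $Z$ is a continuous function of $\omega^2$. Moreover, $\Var(Z_t-Z_s)=\Delta+O(\Delta^2)$ and $\sigma_t-\sigma_s=O(\Delta)$ uniformly on $I$. Therefore, uniformly on $I$,
\begin{equation}\label{eq:f3}
 1-r=\frac{\Var(Z_t-Z_s)-(\sigma_t-\sigma_s)^2}{2\sigma_s\sigma_t}=\frac{\Delta}{2\sigma_s^2}+O(\Delta^2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Let $T_1<\dots<T_m$ be the event times. Let $\delta_j>0$ be the jump of $\hat\Lambda_0$ at $T_j$, and put $A_j=\hat\Lambda_0(T_j)$. By Condition~\ref{c:nest}, there are integers $m_i$ such that individual $i$ is at risk at $T_j$ exactly when $j\le m_i$. Individuals with $m_i=0$ play no role and are omitted. Put
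\[
 w_i=\frac1n e^{X_i'\hat\beta},\qquad R_j=S_0(T_j)=\sum_{i:\,m_i\ge j}w_i,\qquad E_j=\frac{S_1(T_j)}{R_j}.
\]
For $f\in\R^m$ and $b\in\R^p$, consider
\begin{equation}\label{eq:Q1}
 Q=\sum_iw_i\sum_{j\le m_i}\delta_j(f_j+X_i'b)^2
  =\sum_{j=1}^m\delta_jR_j(f_j+E_j'b)^2+b'\hat\Sigma b.
\end{equation}
The second equality is the decomposition into mean and variance within each risk set. This form is the information for the log-jumps and $\beta$ in the likelihood of \citet{johansen83}. It is positive definite.

Let $(f,b)$ be Gaussian with density proportional to $e^{-Q/2}$. By \eqref{eq:Q1}, the vector $b$ and the variables $\eta_j=f_j+E_j'b$ are independent, with covariance $\hat\Sigma^{-1}$ and variances $(\delta_jR_j)^{-1}$. Hence the variables
\[
 \sum_{j\le k}\delta_jf_j=\sum_{j\le k}\delta_j\eta_j-\hat H(T_k)'b,\qquad k=1,\dots,m,
\]
have the joint law of the $\hat Z(T_k)$. The running means $g_k=A_k^{-1}\sum_{j\le k}\delta_jf_j$ therefore have the joint law of the $\hat Z(T_k)/\hat\Lambda_0(T_k)$.

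The map $f\mapsto g$ is a linear bijection, and we rewrite $Q$ in terms of $(g,b)$. For $k\ge2$, squaring $\delta_kf_k=A_kg_k-A_{k-1}g_{k-1}$ gives
\[
 \delta_kf_k^2=A_kg_k^2-A_{k-1}g_{k-1}^2+\frac{A_{k-1}A_k}{\delta_k}(g_k-g_{k-1})^2,
\]
while $\delta_1f_1^2=A_1g_1^2$. Adding a constant $a$ to all $f_j$ adds $a$ to all $g_j$. Summation thus yields
\[
 \sum_{j\le k}\delta_j(f_j+a)^2=A_k(g_k+a)^2+\sum_{j=2}^k\frac{A_{j-1}A_j}{\delta_j}(g_j-g_{j-1})^2.
\]
We apply this with $k=m_i$ and $a=X_i'b$ to obtain
\begin{equation}\label{eq:Q2}
 Q=\sum_{j=2}^m\frac{(g_j-g_{j-1})^2}{q_j}+\sum_iw_iA_{m_i}(g_{m_i}+X_i'b)^2,
 \qquad q_j=\frac{\delta_j}{R_jA_{j-1}A_j}.
\end{equation}
The vector $b$ occurs only in the second sum, which is nonnegative.

Fix $k<l$, and let the following sums run over $k<j\le l$. By \eqref{eq:Q2} and Cauchy--Schwarz, $(g_l-g_k)^2\le Q\sum q_j$ for all $(g,b)$. Under a density proportional to $e^{-Q/2}$, the variance of a linear form is the maximum of its square on $\{Q=1\}$. Hence $\Var(g_l-g_k)\le\sum q_j$.

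Finally, $1/R_j$ is nondecreasing in $j$, while $1/(A_{j-1}A_j)$ is decreasing. Chebyshev's sum inequality with weights $\delta_j$ gives
\[
 \sum q_j\le\frac1{A_l-A_k}\Big(\sum\frac{\delta_j}{R_j}\Big)\Big(\sum\frac{\delta_j}{A_{j-1}A_j}\Big)
 =\frac{\hat\omega^2(T_l)-\hat\omega^2(T_k)}{A_kA_l},
\]
because the last sum telescopes to $1/A_k-1/A_l$. All functions in the lemma are constant between event times, so this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:corr}]
By consistency, Lemma~\ref{l:key} also holds without hats. Its left-hand side then equals
\[
 \Big(\frac{\sigma_t}{\Lambda_0(t)}-\frac{\sigma_s}{\Lambda_0(s)}\Big)^2+\frac{2\sigma_s\sigma_t(1-r)}{\Lambda_0(s)\Lambda_0(t)}.
\]
Dropping the square gives
\begin{equation}\label{eq:core}
 2\sigma_s\sigma_t(1-r)\le\Delta.
\end{equation}
If $\Delta=0$, then $Z_s=Z_t$ and both claims are trivial. Otherwise $|r|<1$ by \eqref{eq:f1}. Dividing \eqref{eq:core} by \eqref{eq:f2} gives
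\[
 \frac{1-r}{1+r}\le\frac{\omega_t-\omega_s}{2\omega_s},
\]
which rearranges to \eqref{eq:A}. Combining \eqref{eq:core} with \eqref{eq:f1} and cancelling $1-r$ gives $2\sigma_s/\sigma_t\le1+r$. This is \eqref{eq:B}, and it shows that $\sigma_s<\sigma_t$ whenever $\Delta>0$. Since \eqref{eq:f1} and \eqref{eq:f2} also hold for $\hat Z$, the same proof applies to the estimators.
\end{proof}

For Theorem~\ref{t:bands} we need a bound on the probability of an upcrossing within one block.

\begin{lemma}\label{l:cross}
Let $G$ be a continuous centred Gaussian process on $[a,b]$ whose variance $v(u)>0$ is affine in $u$. Suppose that $\Var(G_u-G_w)\le K|u-w|$ for some $K>0$, and that $K(b-a)\le(\sqrt{v(a)}+\sqrt{v(b)})^2$. Let $\gamma$ be affine, and denote the slopes of $v$ and $\gamma$ by $\dot v$ and $\dot\gamma$. Then
\[
 \P\Big(G_a\le\gamma(a),\ \sup_{[a,b]}(G-\gamma)>0\Big)
 \le\bar\Phi\Big(\frac{\gamma(a)}{\sqrt{v(a)}}\Big)
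 +\int_a^b\frac{\mu(u)}{\sqrt{v(u)}}\,\varphi\Big(\frac{\gamma(u)}{\sqrt{v(u)}}\Big)\d u,
\]
where $\mu(u)=(K+\dot v)\gamma(u)/(2v(u))-\dot\gamma$.
\end{lemma}

\begin{proof}
The triangle inequality in $L^2$ gives $(\sqrt{v(b)}-\sqrt{v(a)})^2\le K(b-a)$. Together with the assumed upper bound, this shows that there is a centred Gaussian pair $(\tilde G_a,\tilde G_b)$ with variances $v(a),v(b)$ and $\Var(\tilde G_b-\tilde G_a)=K(b-a)$. Interpolate this pair linearly and add an independent Brownian bridge with variance parameter $K$. The resulting process $\tilde G$ has variance $v$ and satisfies $\Var(\tilde G_u-\tilde G_w)=K|u-w|$. The probability in the lemma equals $\P(\sup(G-\gamma)>0)-\P(G_a>\gamma(a))$. By (G1), it therefore suffices to treat $\tilde G$.

Let $B=\gamma-\tilde G$, and let $\rho$ be its first zero. Given $(B_a,B_b)=(x,y)$, the process $B$ is a Brownian bridge from $x$ to $y$. Write $\pi_u(\cdot\,|x,y)$ for its density at time $u$, and $p_t$ for the $N(0,Kt)$ density. For $x\ne0$, the Brownian first-passage formula shows that $\rho$ has conditional density
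\[
 \frac{|x|}{u-a}\,\frac{p_{u-a}(x)\,p_{b-u}(y)}{p_{b-a}(y-x)}=\frac{|x|}{u-a}\,\pi_u(0|x,y),\qquad a<u<b.
\]
Multiply by the sign of $x$, and integrate over $u$ and the law of $(B_a,B_b)$. This gives
\[
 \P(B_a>0,\rho<b)-\P(B_a<0,\rho<b)
 =\int_a^b\frac{\E(B_a\mid B_u=0)}{(u-a)\sqrt{v(u)}}\,\varphi\Big(\frac{\gamma(u)}{\sqrt{v(u)}}\Big)\d u.
\]
We have $\Cov(\tilde G_a,\tilde G_u)=v(u)-(K+\dot v)(u-a)/2$, so Gaussian regression yields $\E(B_a\mid B_u=0)=(u-a)\mu(u)$. The claim follows on bounding the subtracted probability by $\P(B_a<0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bands}]
\textbf{Proof of \eqref{eq:EP}.}
Index $G=Z/\sigma$ by $u=\log\omega^2(t)$, which ranges over an interval of length $L$. By \eqref{eq:A},
\[
 \Var(G_u-G_w)\le4\tanh(|u-w|/4)\le|u-w|.
\]
Split the interval into $\lceil L/4\rceil$ closed blocks of length at most $4$. Lemma~\ref{l:cross} applies on each of them with $K=1$, $v=1$, $\gamma=c$ and $\mu=c/2$. If $G$ exceeds $c$, then either it does so at the initial point, or it is at most $c$ at the left end of the first block containing an exceedance. Hence
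\[
 \P(\sup G>c)\le(1+\lceil L/4\rceil)\bar\Phi(c)+\tfrac12Lc\varphi(c).
\]
Adding the same bound for $-G$ gives \eqref{eq:EP}.

\medskip\noindent
\textbf{Proof of \eqref{eq:HW}.}
By \eqref{eq:B}, for $s\le t$ with $\Lambda_0(s)>0$,
\[
 \Var(Z_t-Z_s)=(\sigma_t-\sigma_s)^2+2\sigma_s\sigma_t(1-r)
 \le(\sigma_t-\sigma_s)(\sigma_t+3\sigma_s)\le2(\sigma_t^2-\sigma_s^2).
\]
Since $\sigma^2$ is a continuous, strictly increasing function of $\omega^2$, we may index $Z$ by $u=\sigma^2(t)$. Lemma~\ref{l:cross} applies with $K=2$, $v(u)=u$ and $\gamma(u)=c(1+u)$ on every interval $[a,b]$ with $0<a<b\le9a$. Here $\mu(u)=c(3+u)/(2u)$.

Cut $(0,\sigma^2(\tau)]$ at the points $3^{2j+1}$, $j\in\mathbb Z$. The process is continuous and starts at zero. So, if it exceeds $\gamma$, there is a first block in which it does. With $y_j=c(3^{j+1/2}+3^{-j-1/2})$, summation over the blocks gives
\[
 \P\big(\sup(Z-\gamma)>0\big)\le2\sum_{j\ge0}\bar\Phi(y_j)
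 +\int_0^\infty\frac{c(3+u)}{2u^{3/2}}\,\varphi\big(c(u^{1/2}+u^{-1/2})\big)\,\d u.
\]
Substitute $u=e^{2w}$, symmetrize in $w$, and then substitute $z=2c\sinh w$. The integral becomes
\[
 \int_\R4c\cosh(w)\,\varphi(2c\cosh w)\,\d w=2\int_\R\varphi\big(\sqrt{4c^2+z^2}\big)\,\d z=2e^{-2c^2}.
\]
Thus $\P(M_\HW>c)\le4e^{-2c^2}+4\sum_{j\ge0}\bar\Phi(y_j)$. For $c\le0.8$, the claim is trivial because $4e^{-2c^2}>1$. For $c>0.8$, we have $y_0=4c/\sqrt3>1.84$ and $y_{j+1}\ge2y_j$. The inequality $\bar\Phi(y)\le\varphi(y)/y$ then gives
\[
 4\sum_{j\ge0}\bar\Phi(y_j)\le\frac{4\varphi(y_0)}{y_0}\big(1+e^{-3y_0^2/2}\big)\le e^{-y_0^2/2}=e^{-8c^2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The function $\Psi_\EP(L,\cdot)$ exceeds $1/2$ on $(0,1]$ and decreases strictly to zero on $[1,\infty)$. So $\bar c=c_\EP(L,\alpha)>1$ is well defined. By continuity in $c$, the bound \eqref{eq:EP} also holds for $\P(M_\EP\ge c)$.

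Take $1<c<\bar c$. The function $\Psi_\EP(\cdot,c)$ is lower semicontinuous and $\hat L$ is consistent. With probability tending to one, therefore, $\Psi_\EP(\hat L,c)>\alpha$, that is, $c_\EP(\hat L,\alpha)>c$. Moreover, $\sup_I\sqrt n|\hat\Lambda_0-\Lambda_0|/\hat\sigma$ converges in law to $M_\EP$. By the portmanteau theorem, the upper limit of the error probability is at most $\Psi_\EP(L,c)$, which tends to $\alpha$ as $c\uparrow\bar c$.

For $c>\bar c$, we have $\P(M_\EP\ge c)<\alpha$. Hence a consistent bootstrap has its $(1-\alpha)$-quantile at most $c$ with probability tending to one. The Hall--Wellner case is the same, with a deterministic critical value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cat}]
Recall that a Stieltjes matrix, that is, a positive definite matrix with nonpositive off-diagonal entries, has an entrywise nonnegative inverse.

\medskip\noindent
\textbf{Correlations in case (a).}
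By Condition~\ref{c:cat}, $s_2$ is diagonal and $s_1\ge0$. Hence $\Sigma$ is a Stieltjes matrix, and $0\le H_s\le H_t$ entrywise for $s\le t$. It follows that
\[
 \Cov(Z_s,Z_t)=\omega_s^2+H_s'\Sigma^{-1}H_t\ge\sigma_s^2
 \qquad\text{and}\qquad
 \sigma_t^2-\sigma_s^2\ge\Delta.
\]
So $r(s,t)\ge\sigma_s/\sigma_t>0$, as claimed.

\medskip\noindent
\textbf{Correlations in case (b).}
We return to \eqref{eq:Q2}. By Condition~\ref{c:cat}, $(X_i'b)^2$ contains no product of two different coordinates of $b$, and the products of $g_{m_i}$ with coordinates of $b$ have nonnegative coefficients. The precision matrix of $(g,-b)$ is thus a Stieltjes matrix. The conditional precision matrix given one coordinate $g_k$ is a principal submatrix, so it is also a Stieltjes matrix. Therefore
\[
 0\le\Cov(g_j,g_l\mid g_k)=\Cov(g_j,g_l)-\frac{\Cov(g_j,g_k)\Cov(g_k,g_l)}{\Var g_k}.
\]
This is the well-known product inequality for inverse $M$-matrices \citep{willoughby77}. It says that $\hat r(s,t)\ge\hat r(s,u)\hat r(u,t)$, and by consistency the same holds for $r$ on $I$. Since $r>0$ by case (a), iteration gives
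\[
 r(s,t)\ge\prod_{j=1}^Jr(u_{j-1},u_j)\qquad\text{for } s=u_0<\dots<u_J=t.
\]
By \eqref{eq:f3}, the product tends to $\exp(-\frac12\int_s^t\d\omega^2/\sigma^2)$ as the mesh tends to zero.

\medskip\noindent
\textbf{Proof of \eqref{eq:cat}.}
Take a finite grid in $I$. Points with the same value of $\omega^2$ give the same random variable, both for $Z/\sigma$ and for $U\circ\ell$. Among such points, keep one with the smallest $\gamma$. On the remaining grid, $\omega^2$ and $\ell$ are strictly increasing, so both correlation matrices are nonsingular. The matrix of $U\circ\ell$ has positive entries. By the Markov property, its inverse is tridiagonal with nonpositive off-diagonal entries. Hence (G2) gives \eqref{eq:cat} on the grid. Letting the grids increase to a dense set proves the claim by path continuity.
\end{proof}

The examples below consist of i.i.d.\ individuals with $\beta_0=0$, $\lambda_0=1$ and $\tau=1$. In each of them, Condition~\ref{c:reg} follows from the Glivenko--Cantelli theorem and the values of $s_0$ and $\Sigma$.

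\begin{proof}[Proof of Theorem~\ref{t:sharp}]
\textbf{Proof of (a).}
Index $Z/\sigma$ by $\int_{t_1}^t\d\omega^2/\sigma^2\in[0,L^\circ]$. By \eqref{eq:f1} and \eqref{eq:f3}, the two-sided form of (G3) applies and gives the first claim. For the second, let $X_i$ be uniform on $\{-1,1\}^p$, with no censoring before $\tau$. Then $s_0(t)=e^{-t}$, $\Sigma=(1-e^{-1})\mathrm{Id}$ and $H=0$. So $L^\circ=L$, and every $L>0$ arises from a suitable $t_1$.

\medskip\noindent
\textbf{Proof of (b).}
Fix $\kappa\in(0,4)$, let $\theta>0$ be small, and put $a=\kappa\theta$. With probability $1-\theta$, an individual has $X_i=1$ and censoring time $a$. With probability $\theta$, it has $X_i=-1$ and censoring time $\tau$. Then
\[
 (s_0,s_1/s_0)=
 \begin{cases}(e^{-t},\,1-2\theta),&t\le a,\\ (\theta e^{-t},\,-1),&t>a,\end{cases}
 \qquad \Sigma=4\theta(1-\theta)(1-e^{-a}).
\]
At $t=a+\theta w$ with $w\ge0$, we have
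\[
 \omega^2=e^a-1+e^a\,\frac{e^{\theta w}-1}{\theta},\qquad H=\theta\{(1-2\theta)\kappa-w\}.
\]
As $\theta\to0$, it follows that
\begin{equation}\label{eq:ex}
 \omega^2\to w,\qquad h\to\frac{\kappa-w}{2\sqrt\kappa},\qquad\sigma^2\to\frac{(\kappa+w)^2}{4\kappa}.
\end{equation}
The convergence is locally uniform in $w$, as is that of the first derivatives. By the first equality in \eqref{eq:f3}, for $w_1<w_2$,
\[
 1-r\to\frac{2\kappa(w_2-w_1)}{(\kappa+w_1)(\kappa+w_2)}.
\]
Let $z>1$. For $(w_1,w_2)=(\kappa/z,\kappa z)$, the ratio of the values of $\omega$ tends to $z$ and $1-r\to2(z-1)/(z+1)$. For $(w_1,w_2)=(0,\kappa(z-1))$, the ratio of the values of $\sigma$ tends to $z$ and $1-r\to2(1-1/z)$. So \eqref{eq:A} and \eqref{eq:B} are sharp.

The limit of $\sigma^2$ in \eqref{eq:ex} equals one at $w=2\sqrt\kappa-\kappa>0$, where its derivative is $1/\sqrt\kappa$. For small $\theta$, there is thus a point $t_0\in(a,\tau)$ with $\sigma(t_0)=1$ and
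\[
 D_\theta:=\frac{\d\omega^2/\d t}{\d\sigma^2/\d t}\bigg|_{t=t_0}\to\sqrt\kappa.
\]
This point is unique because $\sigma$ is strictly increasing. The process $G=2Z/(1+\sigma^2)$ has standard deviation $2\sigma/(1+\sigma^2)$. Since $\omega^2$ and $h$ are Lipschitz in $t$ and smooth near $t_0$, it satisfies (G4) with
\[
 A=\frac18\Big(\frac{\d\sigma^2}{\d t}(t_0)\Big)^2,\qquad B=\frac12\,\frac{\d\omega^2}{\d t}(t_0),
\]
where the value of $B$ comes from \eqref{eq:f3}. The standard deviation equals one only at $t_0$, so $\max\Var(G_s-G_t)<4$. The two-sided form of (G4) with $y=2c$ gives $\P(M_\HW>c)\sim2D_\theta e^{-2c^2}$. It remains to choose $\kappa$ close to $4$ and then $\theta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:worst}]
Index time by $u=\log\{\omega^2(t)/\omega^2(t_1)\}\in[0,L]$. Then $M_\EP$ has the law of
\[
 M(k)=\sup_{u\in[0,L]}\frac{|U(u)+k(u)'\xi|}{\sqrt{1+|k(u)|^2}}
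\]
with $k=-h/\omega$. As in Scheff\'e's method, Cauchy--Schwarz gives $M(k)\le\bar M:=(\sup_{[0,L]}U^2+|\xi|^2)^{1/2}$. This is the upper bound.

For the lower bound, choose a dense sequence in $\R^p$. Let $k_J$ be a continuous curve that visits the first $J$ points of this sequence within each of $J$ equal subintervals of $[0,L]$. We have
\[
 \sup_{x\in\R^p}\frac{|y+x'\xi|}{\sqrt{1+|x|^2}}=(y^2+|\xi|^2)^{1/2},
\]
and $U$ is continuous. Hence $M(k_J)\to\bar M$ almost surely. Moreover, $M(k)$ is pathwise continuous in $k$ for the uniform norm. By the portmanteau theorem, it suffices to show that every continuous $k$ on $[0,L]$ is a uniform limit of curves $-h/\omega$ from each of the two classes of models.

Let $\epsilon_i$ be uniform on $\{-1,1\}^p$, and let $x_1,\dots,x_m\in\R^p$. Put $I_j=((j-1)/m,j/m]$, with $0$ added to $I_1$. We use the following two models.
\begin{itemize}
\item \emph{Time-dependent covariates.} Everyone is followed from time $0$, and $X_i(t)=\epsilon_i+x_j$ on $I_j$. Then $s_0(t)=e^{-t}$ and $\Sigma=(1-e^{-1})\mathrm{Id}$.
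\item \emph{Left-truncation.} Independently of $\epsilon_i$, an observed individual belongs to cohort $j$ with probability $1/m$. It then enters at $(j-1)/m$, is censored at $j/m$, and has the time-fixed covariate $\epsilon_i+x_j$. Then $s_0(t)=m^{-1}e^{-t+(j-1)/m}$ on $I_j$ and $\Sigma=(1-e^{-1/m})\mathrm{Id}$.
\end{itemize}
In both models, $s_1/s_0=x_j$ on $I_j$, while $\omega^2$ and $\Sigma$ do not depend on the $x_j$. So $h$ can be any polygonal curve that starts at $0$ and has knots at the points $j/m$. The function $\rho_m(t)=\omega^2(t)/\omega^2(1)$ equals $(e^t-1)/(e-1)$ in the first model and converges uniformly to $t$ in the second. Take $t_2=1$, and define $t_1$ by $\rho_m(t_1)=e^{-L}$. Then $u=L+\log\rho_m(t)$.

Extend $k$ by $k(u)=k(0)$ for $u<0$. The function $\psi(y)=\sqrt y\,k(L+\log y)$, with $\psi(0)=0$, is continuous on $[0,1]$. Choose the $x_j$ so that $-h/\omega(1)$ interpolates $\psi\circ\rho_m$ at the knots. Since $\psi\circ\rho_m$ converges uniformly to a continuous function, the interpolation error tends to zero uniformly. Dividing by $\sqrt{\rho_m}$, which is at least $e^{-L/2}$ on $I$, shows that $-h/\omega\to k$ uniformly in $u\in[0,L]$.
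\end{proof}

\end{document}
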